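# Multi-Source RSS-Based Localization under Log-Normal Fading: $m+2$ Sensor Sites Suffice for Any Number of Generic Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the localization of $K\ge2$ co-channel sources in $\mathbb R^m$, $m=2,3$, when each sensor reports only the total received power. Every link undergoes log-normal fading, independently across links and measurements. The number of sources, their powers, the path loss exponent and the fading variance are all unknown. We prove that almost every source configuration is asymptotically localizable if and only if the sensors do not lie on one hyperplane or one sphere. This condition does not involve $K$: with repeated measurements, four sites in the plane or five in space suffice for any fixed number of sources. Given an upper bound on $K$ and compact ranges for the exponent and the variance, we construct a two-step estimator that needs no initial guess. For almost every configuration, it finds $K$ with probability tending to one and is asymptotically normal with the Cramér–Rao covariance of the exact model. Counting a score evaluation as one operation, its cost is linear in the number of measurements and polynomial in the bound on $K$. Localizability persists under an unknown nonsingular covariance between the links. Among explanations with at most $K$ sources, it also persists under an unknown nondegenerate i.i.d. fading law with finite moments.

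**Keywords:** Received signal strength, Multi-source localization, Asymptotic localizability, Sums of log-normal variables, Asymptotic efficiency, Two-step estimators

## 1 Introduction

Received signal strength (RSS) can be measured without decoding a signal or synchronizing with its transmitter. It is therefore a natural tool for locating jammers, interferers and unauthorized spectrum users. In these applications several transmitters often share a channel, and their number and powers are unknown. A sensor then records one number, the sum of all the faded contributions.

For one source, Hu et al. [1] developed an asymptotic theory with known transmit power and path loss exponent. They proved localizability when the sensors are not on a hyperplane, and they attained the Cramér–Rao lower bound (CRLB) in linear time. To handle an unknown noise variance, they also required that the sensors not lie on a sphere. That condition enters their work as a device for inverting a Gram matrix.

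For several sources, the available methods include likelihood search with additive noise [2], geometric constructions [3], sparse recovery on a grid [4], and methods for uncertain path loss models [5]. Under log-normal fading, a measurement is a sum of log-normal variables, whose density has no closed form. Chu et al. [6], whose model we adopt, replace it by the Fenton–Wilkinson two-moment approximation and seek a local optimum of the resulting likelihood. We know of no earlier localizability criterion, or provably efficient estimator, for the exact model.

A parameter count suggests that the network must grow with the number of sources. There are $K(m+1)$ unknown coordinates and powers. A method based on mean powers thus needs at least $K(m+1)$ sites, and a method based on two moments needs at least half as many. We show that this restriction disappears when the full distribution of the measurements is used. The contributions are as follows.

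1. **Localizability.** The two geometric conditions of [1] are together necessary and sufficient for localizing almost every configuration of any number $K\ge2$ of sources. Neither $K$, the powers, the exponent nor the variance need be known. The minimum number of sites is exactly $m+2$ (Theorem 1).
2. **Other fading models and exceptional configurations.** Sufficiency holds for log-normal links with an unknown positive definite covariance. It also holds for an unknown nondegenerate i.i.d. fading law with finite moments, against alternatives with at most $K$ sources (Theorem 2). For a known exponent, a stronger geometric condition removes all exceptional configurations (Theorem 3).
3. **Efficient estimation.** For independent log-normal fading and known parameter ranges, a two-step estimator recovers $K$ and asymptotically attains the CRLB at almost every configuration. It uses linearly many arithmetic operations and score evaluations (Theorems 4 and 5).

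The reason is that fading carries information. The $j$-th cumulant of the received power is proportional to the $j$-th power sum of the individual path gains, so each site determines an unlabeled list of gains. At $m+2$ sites, the gains of one source satisfy one equation, which becomes quadratic after a power transformation. We prove that this equation generically determines both the labels and the exponent, for *every* choice of sites off a hyperplane or sphere.

Several ingredients have precedents. Moments were used to recover the received powers of several transmitters in [7], and a vanishing moment polynomial was used to find a mixture variance in [8]. Matching unlabeled distances by an algebraic test is the idea of acoustic echo sorting [9, 10], where the distances themselves are observed. The linear parametrization of a source and the two-step design come from [1], and the latter rests on the classical one-step principle [11]. Other borrowed ideas are credited where they are used.

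All limits are taken with $K$ fixed. We make no claim of uniformity in $K$ or near the exceptional configurations.

Section 2 gives the model and Section 3 treats localizability. Section 4 discusses the maximum likelihood (ML) and two-step estimators. Section 5 constructs the first step, and Section 6 gives the algorithm and its efficiency. Section 7 works through an example and Section 8 concludes. Proofs are in Appendix A, and auxiliary lemmas are in Appendix B.

**Notation.** We write $N=m+2$ and $[K]=\{1,\dots,K\}$. A *generalized sphere* is a circle or line if $m=2$, and a sphere or plane if $m=3$. Powers of vectors are taken entrywise. The symbols $O_p$ and $o_p$ have their usual meanings.

## 2 Problem formulation for multi-source RSS-based localization

Measurement $i$ is taken at a known, deterministic point $x_i\in\mathbb R^m$, and points may repeat. Source $k$ has position $p_k$ and power $w_k>0$. Its *gain* at $x$ is $a_k(x)=w_k\|x-p_k\|^{-\alpha}$. The observations are

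$$
P_i=\sum_{k=1}^K a_k(x_i)\,\xi_{ik},\qquad i=1,\dots,n. \tag{1}
$$

**Assumption 1.** We have $K\ge2$ and $\alpha>0$. The fading factors are $\xi_{ik}=\exp(\varepsilon_{ik}-\sigma^2/2)$, where the $\varepsilon_{ik}$ are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma>0$.

**Remark 1.** This is the model of [6], with a factor $e^{\sigma^2/2}$ absorbed into the powers so that $\mathbb E\xi_{ik}=1$. For $K=1$, the logarithm of (1) is the model of [1]. As there, the fading is drawn afresh for each measurement, even at a repeated site, and there is no additive receiver noise.

**Assumption 2.** The empirical distribution of $x_1,\dots,x_n$ converges weakly to a probability measure $\mu$. Its support $S$ is compact, contains every $x_i$, and contains no source.

This covers finitely many sites used with positive limiting frequencies. It also covers, almost surely, sensors drawn independently from $\mu$ that report once each.

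Put $q=e^{\sigma^2}$ and $\theta=(w_1,p_1,\dots,w_K,p_K,\alpha,q)$, and write $\theta^0$ for the true value. The task is to estimate $K$ and $\theta^0$, up to the order of the sources. We call $(w_k,p_k)_{k\le K}$ the *configuration*. "Almost every configuration" refers to Lebesgue measure, with $K,\alpha,\sigma$ and the deployment arbitrary but fixed.

## 3 Asymptotic localizability of multi-source RSS-based localization

**Definition 1.** An *alternative* is a model of the form (1) with any finite number of sources outside $S$, any positive exponent and any positive fading variance. The true sources are *asymptotically localizable* if every alternative that gives the true measurement distribution at all $x\in S$ has the true exponent and, up to order, the true configuration.

### 3.1 A necessary and sufficient geometric condition

**Assumption 3.** The set $S$ is not contained in a generalized sphere.

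This combines the non-cohyperplanarity and non-cohypersphericity conditions of [1].

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If Assumption 3 holds, almost every configuration is asymptotically localizable.*

*(ii) If Assumption 3 fails, then for almost every configuration there is a different one with the same $K,\alpha,\sigma$ and the same distribution of $(P_1,\dots,P_n)$ for every $n$.*

Any $m+1$ points lie on a generalized sphere, while $m+2$ points in general position do not. The minimum number of sites is therefore $m+2$, whatever the value of $K$.

The proof has an analytic part and a geometric part. The analytic part shows that a site determines its list of gains, even when the links are correlated.

**Proposition 1.** *Let $V\in\mathbb R^K$ be Gaussian with positive definite covariance. Within this class, with $K$ arbitrary, the moments of $\sum_k e^{V_k}$ determine $K$ and the multiset of marginal distributions of the $V_k$.*

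The leading term of the right tail of such a sum involves only the dominant summands [12]. Proposition 1 recovers all of them from a complete expansion of the high moments.

For the geometric part, put $\phi(x)=[-2x^T,\,1,\,\|x\|^2]^T$. Assumption 3 says exactly that the vectors $\phi(x)$, $x\in S$, span $\mathbb R^N$. Fix *anchors* $z_1,\dots,z_N\in S$ such that the matrix $\Phi$ with rows $\phi(z_r)^T$ is invertible. Define a quadratic form on $\mathbb R^N$ by

$$
Q(u)=\|\beta_{1:m}\|^2-\beta_{m+1}\beta_{m+2},\qquad \beta=\Phi^{-1}u .
$$

Write $\delta(p)=(\|z_r-p\|^2)_{r\le N}$ and $a_{kr}=a_k(z_r)$. Then

$$
\big(a_{kr}^{-2/\alpha}\big)_{r\le N}=w_k^{-2/\alpha}\delta(p_k)=w_k^{-2/\alpha}\,\Phi\,[p_k^T,\ \|p_k\|^2,\ 1]^T. \tag{2}
$$

Thus $Q$ vanishes on the vector (2). Given $\alpha$, this vector determines $(w_k,p_k)$.

**Lemma 1.** *If $u_r=0$ and $Q(u)=0$, then $u$ is a multiple of $\delta(z_r)$. In particular, $Q(u)\neq0$ for every nonzero $u$ with at least two zero entries. Moreover, $\partial Q/\partial u_r=-1$ at $u=\delta(z_r)$.*

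A *selection* is a map $\pi:[N]\to[K]$, which picks one gain at each anchor. The correct selections are the constant maps. Two selections are *disjoint* if they differ at every anchor. For a trial exponent $\gamma>0$, define

$$
u_\pi(\gamma)=\big(a_{\pi(r)r}^{-2/\gamma}\big)_{r\le N},\qquad R_\pi(\gamma)=Q(u_\pi(\gamma)). \tag{3}
$$

**Lemma 2.** *For any anchors with $\Phi$ invertible, almost every configuration has the following properties.*

*(i) The $KN$ numbers $\ln a_{kr}$ are linearly independent over $\mathbb Q$.*

*(ii) $R_\pi(\alpha)=0$ if and only if $\pi$ is constant. In that case $R_\pi'(\alpha)\ne0$.*

*(iii) If $\pi,\tilde\pi$ are disjoint and $R_\pi(\gamma)=R_{\tilde\pi}(\gamma)=0$ for some $\gamma>0$, then both selections are constant and $\gamma=\alpha$.*

Part (iii) explains the role of $K\ge2$. A second source supplies the extra equation that fixes the exponent.

### 3.2 Unknown fading models

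The next result shows that localizability does not depend on knowing the fading distribution.

**Theorem 2.** *Let $K\ge2$ and $\alpha>0$, and let Assumptions 2 and 3 hold. Almost every configuration is asymptotically localizable in each of the following settings. In both, the true model and the alternative may use different members of the stated fading class.*

*(i) At each $x\in S$, the fading factors have mean one and their logarithms are jointly Gaussian. The covariance is an arbitrary positive definite matrix that may depend on $x$. Alternatives may have any number of sources.*

*(ii) The fading factors are i.i.d. across links, with a distribution that does not depend on $x$. This distribution is nonnegative and nonconstant, with mean one and all moments finite. Alternatives have at most $K$ sources.*

### 3.3 Localizability of every configuration

**Theorem 3.** *Let Assumptions 1 and 2 hold, and restrict the alternatives to the true exponent. If $S$ cannot be covered by $K$ generalized spheres, then every configuration of $K$ sources is asymptotically localizable. The number $K$ in this condition cannot be lowered to $K-1$.*

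The counting argument in the proof follows the classical one for projections of finite sets [13]. The counterexample uses the reflection-symmetric line systems known from the circular Radon transform [14]. It satisfies Assumption 3, so "almost every" cannot be deleted from Theorem 1.

## 4 Maximum likelihood estimator and two-step estimator

In this section $K$ is treated as given. It is estimated in Section 5.

### 4.1 The maximum likelihood estimator

Let $f(y;x,\theta)$ be the exact density of the logarithm of a measurement at $x$. Put $y_i=\ln P_i$ and

$$
s_i(\theta)=\nabla_\theta\ln f(y_i;x_i,\theta),\qquad
\bar s_n=\frac1n\sum_{i=1}^n s_i(\theta^0),\qquad
M_n=\frac1n\sum_{i=1}^n\mathbb E\big[s_i(\theta^0)s_i(\theta^0)^T\big].
$$

The Fisher information matrix is $nM_n$, and the CRLB is its inverse.

**Lemma 3.** *Under Assumptions 1–3, $M_n$ converges to a matrix $M^0$, which is nonsingular for almost every configuration.*

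Let $\Theta$ be a compact set of $K$-source parameters with all sources outside $S$. Suppose that it is invariant under relabeling and has $\theta^0$ in its interior. Let $\widehat\theta_n^{\rm ML}$ maximize $\sum_i\ln f(y_i;x_i,\theta)$ over $\Theta$. Throughout, estimated sources are labeled so as to be closest to the true ones.

**Proposition 2.** *Under Assumptions 1–3, for almost every configuration,*

$$
\widehat\theta_n^{\rm ML}-\theta^0=M_n^{-1}\bar s_n+o_p(n^{-1/2}),\qquad
\sqrt n\,(\widehat\theta_n^{\rm ML}-\theta^0)\xrightarrow{d}\mathcal N\big(0,(M^0)^{-1}\big).
$$

### 4.2 The two-step estimator

The ML problem is non-convex and has dimension $K(m+1)+2$. We avoid solving it as follows.

**Step 1.** Compute a preliminary estimate that converges at a polynomial rate.

**Step 2.** Apply twice the likelihood analogue of the Gauss–Newton update [15],

$$
\mathcal T(\theta)=\theta+\Big(\sum_{i=1}^n s_i(\theta)s_i(\theta)^T\Big)^{-1}\sum_{i=1}^n s_i(\theta). \tag{4}
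$$

**Lemma 4.** *Let Assumptions 1 and 2 hold and let $M^0$ be nonsingular. If an estimator $\widetilde\theta_n$ has error $\epsilon_n=\|\widetilde\theta_n-\theta^0\|=o_p(1)$, then*

$$
\mathcal T(\widetilde\theta_n)-\theta^0=M_n^{-1}\bar s_n+O_p(1)\,(\epsilon_n^2+n^{-1}).
$$

## 5 Deriving a consistent estimator for multi-source RSS-based localization

The first step uses two one-dimensional searches and the roots of $N$ univariate polynomials. It requires the following prior information.

**Assumption 4.** The anchors are given. So are an integer $\bar K\ge K$ and compact intervals $\mathcal A\subset(0,\infty)$ and $\mathcal V\subset(1,\infty)$ with $\alpha\in\mathcal A$ and $q\in\mathcal V$.

Let $\mathcal A_n$ and $\mathcal V_n$ be uniform grids of $\lceil\sqrt n\rceil$ points spanning these intervals.

### 5.1 Model transformation

**Lemma 5.** *Under Assumption 1, the $j$-th cumulant of a measurement at $x$ is*

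$$
\kappa_j(x)=C_j(q)\sum_{k=1}^K a_k(x)^j. \tag{5}
$$

*Here $C_j$ is a polynomial that is positive on $(1,\infty)$, with $C_1=1$ and $C_2(q)=q-1$.*

For a trial value $v>1$, define $G_{0r}=1$ and

$$
G_{jr}(v)=\frac1j\sum_{l=1}^j(-1)^{l-1}\,G_{j-l,r}(v)\,\frac{\kappa_l(z_r)}{C_l(v)}. \tag{6}
$$

By Newton's identities, $G_{jr}(q)$ is the $j$-th elementary symmetric function of the gains at $z_r$. Hence

$$
G_{K+1,r}(q)=0,\qquad \sum_{j=0}^K(-1)^jG_{jr}(q)\,t^{K-j}=\prod_{k=1}^K(t-a_{kr}). \tag{7}
$$

The first equation in (7), used at two anchors, determines both $K$ and $q$.

**Lemma 6.** *Under Assumptions 1–3, almost every configuration has the following properties.*

*(i) For $1\le L<K$, the functions $G_{L+1,1}$ and $G_{L+1,2}$ have no common zero in $(1,\infty)$.*

*(ii) The only common zero of $G_{K+1,1}$ and $G_{K+1,2}$ in $(1,\infty)$ is $q$, and $G_{K+1,1}'(q)\ne0$.*

### 5.2 Estimating the number of sources, the variance and the gains

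Measurements need not be taken at the anchors, and Assumption 2 gives no rate of convergence. We therefore pool measurements in well-populated cells near the anchors.

Partition $\mathbb R^m$ into cubes of side $n^{-1/(m+2)}$, and let $L_n$ be the number of occupied cubes. Call a cube *heavy* if it holds at least $n/(L_n\ln n)$ measurements. Among the points $x_i$ in heavy cubes, let $\widehat z_r$ be one nearest to $z_r$. Let $\widehat\kappa_{jr}$ be the $j$-th cumulant of the empirical distribution of the $P_i$ in its cube. Put

$$
\rho_n=\begin{cases}n^{-1/2},& S\text{ finite},\\ n^{-1/(m+2)}\sqrt{\ln n},&\text{otherwise}.\end{cases}
$$

**Lemma 7.** *Under Assumptions 1–3, $\widehat z_r\to z_r$ and $\widehat\kappa_{jr}=\kappa_j(\widehat z_r)+O_p(\rho_n)$ for every fixed $j$.*

Compute $\widehat G_{jr}$ from (6) with these empirical cumulants, and put

$$
D_L(v)=\big\|\big(\widehat G_{L+1,1}(v),\,\widehat G_{L+1,2}(v)\big)\big\|.
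$$

Define

$$
\widehat K=\min\Big\{2\le L\le\bar K:\ \min_{v\in\mathcal V_n}D_L(v)\le\frac1{\ln n}\Big\},\qquad
\widehat q\in\arg\min_{v\in\mathcal V_n}D_{\widehat K}(v). \tag{8}
$$

At anchor $r$, the estimated gains $\widehat a_{kr}$ are the moduli, in any order, of the roots of

$$
\sum_{j=0}^{\widehat K}(-1)^j\,\widehat G_{jr}(\widehat q)\,t^{\widehat K-j}. \tag{9}
$$

### 5.3 Estimating the exponent, the positions and the powers

Form $\widehat\Phi$, $\widehat u_\pi$ and $\widehat R_\pi$ as in Section 3.1, using $\widehat z_r$ and $\widehat a_{kr}$. Set

$$
\widehat\alpha\in\arg\min_{\gamma\in\mathcal A_n}\ \min_{\pi,\tilde\pi\ \text{disjoint}}\big\|\big(\widehat R_\pi(\gamma),\,\widehat R_{\tilde\pi}(\gamma)\big)\big\|. \tag{10}
$$

Keep the $\widehat K$ selections with the smallest values of $|\widehat R_\pi(\widehat\alpha)|$. For each of them, invert (2):

$$
\widehat\beta=\widehat\Phi^{-1}\widehat u_\pi(\widehat\alpha),\qquad
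\widehat p=\widehat\beta_{1:m}/\widehat\beta_{m+2},\qquad
\widehat w=|\widehat\beta_{m+2}|^{-\widehat\alpha/2}. \tag{11}
$$

Let $\widetilde\theta_n$ collect these sources together with $\widehat\alpha$ and $\widehat q$. If an operation here or in (4) is undefined, the output may be set arbitrarily. The proofs show that this event has probability tending to zero.

**Theorem 4.** *Under Assumptions 1–4, for almost every configuration, $\mathbb P(\widehat K=K)\to1$ and $\widetilde\theta_n-\theta^0=O_p(\rho_n)$. In particular, $\widetilde\theta_n$ is $\sqrt n$-consistent when there are finitely many sites.*

## 6 Algorithm for multi-source RSS-based localization

**Algorithm 1.**

*Input:* the data $(x_i,P_i)_{i\le n}$, the anchors, and $\bar K,\mathcal A,\mathcal V$.

1. Compute $\widehat z_r$ and $\widehat\kappa_{jr}$ for $r\le N$ and $j\le\bar K+1$.
2. Compute $\widehat K$ and $\widehat q$ from (8).
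3. Obtain the unlabeled gains from (9).
4. Compute $\widehat\alpha$ from (10).
5. Match the gains and compute $\widetilde\theta_n$ from (11).
6. Set $\widehat\theta_n=\mathcal T(\mathcal T(\widetilde\theta_n))$ in the model with $\widehat K$ sources.

*Output:* $\widehat K$ and $\widehat\theta_n$.

**Theorem 5.** *Under Assumptions 1–4, for almost every configuration, Algorithm 1 satisfies $\mathbb P(\widehat K=K)\to1$ and*

$$
\widehat\theta_n-\widehat\theta_n^{\rm ML}=o_p(n^{-1/2}),\qquad
\sqrt n\,(\widehat\theta_n-\theta^0)\xrightarrow{d}\mathcal N\big(0,(M^0)^{-1}\big).
$$

*Its limiting covariance is thus the normalized CRLB of the exact model with known $K$. If $S$ is finite, one update in Line 6 suffices.*

Line 1 costs $O(n\bar K+\bar K^2)$ operations, and Line 2 costs $O(\sqrt n\,\bar K^2)$. Line 3 finds the roots of $N$ polynomials of degree at most $\bar K$. Lines 4 and 5 cost $O(\sqrt n\,\bar K^{2N})$. Line 6 takes $2n$ score evaluations and $O(n\bar K^2+\bar K^3)$ further operations.

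With a score evaluation counted as one operation, the total is linear in $n$ and polynomial in $\bar K$. In practice the score requires numerical integration, whose cost and error we do not analyze. Lines 1–5 require no integration.

## 7 A worked example

We illustrate the matching step by an exact calculation. No Monte Carlo results are reported.

Take the planar sites $(0,0),(1,0),(-1,0),(0,1)$. For these sites,

$$
16Q(u)=(u_3-u_2)^2+(u_2+u_3-2u_4)^2-8u_1(u_2+u_3-2u_1).
$$

Place unit-power sources at $(2,1)$ and $(-1,-3)$. For simplicity, regard $K=2$, $\alpha=2$ and $q$ as known. There are six unknowns but only four mean powers.

By (5), the mean and variance at a site determine its two gains. Their reciprocals at the four sites are $\{5,10\}$, $\{2,13\}$, $\{10,9\}$ and $\{4,17\}$. The sixteen selections give the following values of $16Q$, with rows indexed by $(u_1,u_4)$ and columns by $(u_2,u_3)$.

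| | $(2,10)$ | $(2,9)$ | $(13,10)$ | $(13,9)$ |
|---|---:|---:|---:|---:|
| $(5,4)$ | **0** | 18 | −286 | −268 |
| $(5,17)$ | 468 | 538 | −390 | −320 |
| $(10,4)$ | 720 | 778 | −6 | 52 |
| $(10,17)$ | 1188 | 1298 | −110 | **0** |

The two zeros give $\beta=(2,1,5,1)$ and $\beta=(-1,-3,10,1)$. Formula (11) then returns both positions and both powers.

## 8 Conclusion

Under independent log-normal fading, the sensor geometry needed to localize generic co-channel sources does not depend on how many there are. It is necessary and sufficient that the sensors not lie on a generalized sphere. Under the same condition, and with known parameter ranges, a two-step estimator finds the number of sources and asymptotically attains the CRLB without calibration of the powers, the exponent or the variance.

These results trade sensor sites for measurements. High-order sample cumulants of log-normal data are noisy, so we expect the required sample size to grow quickly with $K$ and $\sigma$. We have not determined that growth, nor constructed efficient estimators for the wider fading classes of Theorem 2.

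## Appendix A: Proofs of results

The proofs are ordered so that each uses only earlier ones and Appendix B. The exceptional sets to which we apply Fubini's theorem are projections of locally closed sets. They are therefore $\sigma$-compact and measurable.

### A.1 Proof of Proposition 1

Let $V\sim\mathcal N(g,\Sigma)$ and $X_k=e^{V_k}$. For $B\subseteq[K]$, put $P_B=\sum_{k\in B}X_k$, with $P_\emptyset=0$ and $0^0=1$. Let $\tau=\max_k\Sigma_{kk}$ and $T=\{k:\Sigma_{kk}=\tau\}$. Since

$$
\max_k\mathbb EX_k^j\le\mathbb EP_{[K]}^j\le K^j\max_k\mathbb EX_k^j,
$$

the moments determine $\tau=\lim_j2j^{-2}\ln\mathbb EP_{[K]}^j$. By positive definiteness, there is $\eta>0$ such that $\Sigma_{kl}\le\tau-\eta$ unless $k=l\in T$.

*An expansion of the moments.* For an integer $i\ge0$ and real $t$, define

$$
F_{B,i}(t)=e^{-\tau t^2/2}\sum_{k\in B\cap T}\mathbb E\big[X_k^{t-i}P_{B\setminus\{k\}}^{\,i}\big].
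$$

For $k\in T$ and $l_1,\dots,l_i\neq k$, the Gaussian moment formula shows that $e^{-\tau t^2/2}\,\mathbb E[X_k^{t-i}X_{l_1}\cdots X_{l_i}]$ is a constant times $\lambda^t$, where

$$
\ln\lambda=g_k-\sum_{h=1}^i(\tau-\Sigma_{kl_h})\le g_k-\eta i .
$$

Thus $F_{B,i}$ is a finite sum of exponentials, whose bases tend to zero as $i\to\infty$.

Fix $J$, let $j>2J$, and consider the multinomial expansion

$$
\mathbb EP_B^j=\sum_{\nu}\binom j\nu\exp\big(\nu^Tg+\tfrac12\nu^T\Sigma\nu\big),
$$

where $\nu$ is supported on $B$ and $|\nu|=j$. At most one $k$ has $\nu_k\ge j-J$. The terms with $\nu_k=j-i$ sum to $\binom ji\mathbb E[X_k^{j-i}P_{B\setminus\{k\}}^i]$. If instead $\nu_k<j-J$ for all $k\in T$, then

$$
\nu^T\Sigma\nu\le\tau j^2-\eta\Big(j^2-\sum_{k\in T}\nu_k^2\Big)\le\tau j^2-\eta Jj .
$$

Consequently,

$$
0\le e^{-\tau j^2/2}\,\mathbb EP_B^j-\sum_{i=0}^J\binom jiF_{B,i}(j)\le\Big(e^{-\eta J/2}\sum_ke^{g_k}\Big)^j. \tag{A1}
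$$

This is an asymptotic expansion in the sequences $\binom ji\lambda^j$. Only finitely many terms have a base above any positive level, and the remainder decays at any prescribed exponential rate when $J$ is large.

Such an expansion is unique. If two expansions differ, take the largest base $\lambda$ at which they differ, and then the largest such $i$. The difference of sufficiently long truncations is asymptotic to $c\,j^i\lambda^j$ with $c\neq0$, which contradicts the remainder bounds.

*Removing the components of largest variance.* By uniqueness, the moments of $P_{[K]}$ determine $F_{[K],0}(t)=\sum_{k\in T}e^{g_kt}$. They therefore determine $|T|$ and the multiset $\{g_k:k\in T\}$. Now define

$$
W_h(j)=\sum_{H\subseteq T,\ |H|=h}\mathbb EP_{[K]\setminus H}^{\,j}.
$$

The sequence $W_0$ is given. Suppose that $W_h$ is known. Summing (A1) over $H$ and using uniqueness determines the function $\sum_{|H|=h}F_{[K]\setminus H,i}$ for every $i$. Its value at $t=i$ satisfies

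$$
e^{\tau i^2/2}\sum_{|H|=h}F_{[K]\setminus H,i}(i)=(h+1)\,W_{h+1}(i).
$$

Hence $W_{h+1}$ is known. After $|T|$ steps we obtain all moments of $P_{[K]\setminus T}$. If its mean is zero, no component remains. Otherwise we repeat the argument with this shorter sum. ∎

### A.2 Proof of Lemma 1

Write $\Phi^{-1}u=(b,d,c)$ with $b\in\mathbb R^m$. Then $u_r=-2z_r^Tb+d+c\|z_r\|^2$, so

$$
Q(u)=\|b-cz_r\|^2-c\,u_r. \tag{A2}
$$

If $u_r=Q(u)=0$, then $b=cz_r$ and $d=c\|z_r\|^2$. This says that $u=c\,\delta(z_r)$. The anchors are distinct, so $\delta(z_r)$ has exactly one zero entry, and the second claim follows. At $u=\delta(z_r)$ we have $b=z_r$, $c=1$ and $u_r=0$. Differentiating (A2) there gives the last claim. ∎

### A.3 Proof of Lemma 2

The set $U=\mathbb R^m\setminus\{z_1,\dots,z_N\}$ is connected. We work on $((0,\infty)\times U)^K$, where Lemma B1(i) applies.

*Part (i).* An integer combination of the $\ln a_{kr}$ is analytic. If the coefficient of $\ln a_{kr}$ is nonzero, the combination is unbounded as $p_k\to z_r$. Its zero set is therefore null, and there are countably many combinations.

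We record two facts for the remaining parts.

**(a)** Suppose that (i) holds and that $\Psi$ is a nonzero real polynomial in $KN$ variables. Then $\gamma\mapsto\Psi\big((a_{kr}^{-2/\gamma})_{k,r}\big)$ has finitely many positive zeros.

Indeed, distinct monomials become exponentials in $-2/\gamma$ with distinct rates, so Lemma B1(ii) applies.

**(b)** Let $\pi$ be nonconstant and let $k$ be in its range. Fix $\gamma$ and every parameter except $w_k$. Then $R_\pi(\gamma)=0$ for at most two values of $w_k$.

To see this, write $u_\pi(\gamma)=tu'+u''$ with $t=w_k^{-2/\gamma}$. The supports of $u'$ and $u''$ are $\pi^{-1}(k)$ and its complement, and both are nonempty. Since $N\ge4$, one of these vectors has at least two zero entries. By Lemma 1, $Q(tu'+u'')$ is a nonzero polynomial in $t$ of degree at most two.

*Part (ii).* Fact (b) and Fubini's theorem handle nonconstant selections. If $\pi\equiv k$, then

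$$
R_\pi(\gamma)=w_k^{-4/\gamma}\,\Gamma(p_k,\alpha/\gamma),\qquad \Gamma(p,\lambda)=Q(\delta(p)^\lambda).
$$

We have $\Gamma(p,1)=0$ and

$$
\partial_\lambda\Gamma(p,1)=\sum_{r=1}^N\frac{\partial Q}{\partial u_r}(\delta(p))\;\delta_r(p)\ln\delta_r(p).
$$

The terms with $r\neq1$ are smooth near $z_1$. The first term is $\|p-z_1\|^2\ln\|p-z_1\|^2$ times a polynomial that equals $-1$ at $z_1$, so it has no smooth extension to $z_1$. The sum is therefore not identically zero on $U$, and it is nonzero almost everywhere. Hence $R_\pi'(\alpha)\ne0$ almost everywhere.

*Part (iii), when one selection is nonconstant.* Suppose that $\pi$ is nonconstant, and take $k$ in its range. Fix all parameters except $w_k$ so that (i) holds for some reference value $w^*$ of $w_k$. Almost every choice qualifies. We claim that the common zeros of $R_\pi$ and $R_{\tilde\pi}$ lie in a finite set that does not depend on $w_k$.

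If $k$ is not in the range of $\tilde\pi$, then $R_{\tilde\pi}$ does not involve $w_k$, and the claim follows from (a).

Otherwise, disjointness implies that $\tilde\pi$ is also nonconstant. Introduce an indeterminate $Y_{lr}$ for each gain. Split $(Y_{\pi(r)r})_r=u'+u''$, where $u'$ holds the entries of source $k$, and split $(Y_{\tilde\pi(r)r})_r=\tilde u'+\tilde u''$ in the same way. Let $\Psi(Y)$ be the resultant in $t$ of the two formal quadratics

$$
Q(tu'+u''),\qquad Q(t\tilde u'+\tilde u'').
$$

We check that $\Psi$ is not the zero polynomial. The four vectors involve disjoint, nonempty sets of indeterminates. By Lemma 1, $Q$ is nonzero on each coordinate axis, so we can assign values that make $Q$ nonzero on all four vectors. Both quadratics then have degree two and nonzero complex roots. Rescaling $\tilde u'$ rescales the roots of the second quadratic only. A suitable rescaling leaves no common root, and then $\Psi\neq0$.

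Now substitute $Y_{lr}=a_{lr}^{-2/\gamma}$, computed with $w_k=w^*$. If $\gamma$ is a common zero for some value of $w_k$, the two quadratics share the root $t=(w_k/w^*)^{-2/\gamma}$, so $\Psi$ vanishes. Fact (a) proves the claim.

By (b), each of these finitely many $\gamma$ is a zero of $R_\pi$ for at most two values of $w_k$. Fubini's theorem shows that almost every configuration has no common zero.

*Part (iii), when both selections are constant.* Let $\pi\equiv k$ and $\tilde\pi\equiv l\neq k$. By (a), for almost every $p_k$ the function $\Gamma(p_k,\cdot)$ has finitely many positive zeros. By Fubini's theorem, it suffices to show that $\Gamma(\cdot,\lambda)\not\equiv0$ for each positive $\lambda\ne1$.

Suppose that $\Gamma(\cdot,\lambda)\equiv0$. Letting $p\to z_r$ gives $Q(\delta(z_r)^\lambda)=0$. By Lemma 1, $\delta(z_r)^\lambda$ is proportional to $\delta(z_r)$. Since $\lambda\neq1$, all the other anchors are at the same distance from $z_r$. This holds for every $r$, so the $m+2$ anchors are pairwise equidistant. That is impossible in $\mathbb R^m$. ∎

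### A.4 Proof of Theorem 1

(i) Take a configuration that satisfies Lemma 2. Consider an alternative with exponent $\alpha'$ and the same distributions at the anchors. The gains are the means of the summands in (1). By Proposition 1, the alternative has $K$ sources and the same multiset of gains at every anchor.

Its sources therefore define pairwise disjoint selections $\pi_1,\dots,\pi_K$. Applying (2) to the alternative gives $R_{\pi_l}(\alpha')=0$ for all $l$. Since $K\ge2$, Lemma 2(iii) shows that $\alpha'=\alpha$ and that every $\pi_l$ is constant. By (2), the two configurations agree up to order.

(ii) If $S$ lies in a hyperplane, reflect $p_1$ in it. If $S$ lies on the sphere with center $c$ and radius $\ell$, replace $(w_1,p_1)$ by

$$
w_1^*=w_1\Big(\frac{\ell}{\|p_1-c\|}\Big)^\alpha,\qquad p_1^*=c+\frac{\ell^2(p_1-c)}{\|p_1-c\|^2}.
$$

On that sphere, $\|x-p_1^*\|=\ell\,\|x-p_1\|/\|p_1-c\|$. In both cases the gain is unchanged on $S$. The new source is well defined, different from the old one and outside $S$, unless $p_1$ lies on the generalized sphere or at its center. These exceptions form a null set. ∎

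### A.5 Proof of Theorem 2

Take a configuration that satisfies Lemma 2. By the argument in A.4, it suffices to show that the alternative has the same multiset of gains at each anchor. In setting (i), this is Proposition 1.

In setting (ii), we use a cross-relation of the kind used in blind channel identification [16]. Let $c_j$ and $\tilde c_j$ be the cumulants of the two fading distributions. Put $A_r(t)=\sum_ka_{kr}^t$, and define $\tilde A_r$ likewise for the alternative. Equality of distributions gives $c_jA_r(j)=\tilde c_j\tilde A_r(j)$ for all $j$ and $r$.

By Lemma B2, infinitely many $c_j$ are nonzero. For those $j$, the ratio $A_r(j)/\tilde A_r(j)$ does not depend on $r$. Lemma B1(ii) then gives the identity

$$
A_r\tilde A_1=A_1\tilde A_r. \tag{A3}
$$

The logarithms of the anchor gains of both models generate a group isomorphic to some $\mathbb Z^d$. Exponential sums with rates in this group form a ring of Laurent polynomials, which has unique factorization. The Newton polytope of a Laurent polynomial is the convex hull of its exponents, and Newton polytopes add under multiplication.

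By Lemma 2(i), the polytope $\Delta_r$ of $A_r$ is a simplex with $K$ vertices, and the direction spaces of $\Delta_1$ and $\Delta_2$ intersect trivially. The polytope of a common divisor of $A_1$ and $A_2$ is parallel to both, so it is a point. Thus $A_1$ and $A_2$ are coprime. By (A3), there is one Laurent polynomial $B$ with $\tilde A_r=BA_r$ for all $r$.

The polytope of $\tilde A_r$ has at most $K$ vertices. Its normal fan refines that of $\Delta_r$, which already has $K$ maximal cones. The two fans therefore coincide, so the two polytopes have the same direction space. It follows that the polytope of $B$ is parallel to both $\Delta_1$ and $\Delta_2$, and hence $B(t)=ce^{bt}$.

The coefficients of $\tilde A_r$ are positive integers with sum at most $K$, while $A_r$ has $K$ distinct terms with coefficient one. Hence $c=1$. Equality of means gives $\tilde A_r(1)=A_r(1)$, so $b=0$. The multisets of gains agree. ∎

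### A.6 Proof of Theorem 3

By Proposition 1, an alternative with the same distributions has $K$ sources and the same multiset of gains at every $x\in S$. Cancel the pairs $(w,p)$ common to both configurations, with multiplicity.

Suppose that a true source remains. At each $x\in S$, its gain equals that of one of the remaining alternative sources. Each such equality has the form $\phi(x)^T(\beta-\beta')=0$, where $\beta=w^{-2/\alpha}[p^T,\|p\|^2,1]^T$ and $\beta'\neq\beta$ is the corresponding vector of the alternative source. Its solutions lie in a generalized sphere. At most $K$ of these cover $S$, a contradiction.

For sharpness, take the $K$ lines through the origin of $\mathbb R^2$ at angles $\pi j/K$, $0\le j<K$. Let $S$ consist of a segment of each. No $K-1$ generalized spheres cover $S$. Place $K$ equal-power sources on the unit circle at angles $\vartheta+2\pi k/K$, with $0<\vartheta<\pi/K$.

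Reflection in any of the lines maps this configuration to the one with angles $-\vartheta+2\pi k/K$. The two configurations are different, but they have the same multiset of gains, and hence the same measurement distribution, at every point of $S$. For $m=3$, take the product of $S$ with an interval. ∎

### A.7 Proof of Lemma 5

We use the classical relation between log-normal cumulants and graph enumeration; see [17]. We have

$$
\mathbb E\xi^j=q^{j(j-1)/2}=\sum_H(q-1)^{|H|},
$$

where $H$ ranges over the simple graphs on $[j]$ and $|H|$ is the number of edges. Grouping graphs by their connected components gives the moment–cumulant formula. The $j$-th cumulant $C_j(q)$ is therefore the same sum over connected graphs, which is positive for $q>1$. Cumulants are homogeneous and add over independent summands, which gives (5). ∎

### A.8 Proof of Lemma 6

Write $G_j(v;a)$ for the result of (6) at a site with gain vector $a\in(0,\infty)^K$. As formal power series,

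$$
\sum_{j\ge0}G_j(v;a)\,t^j=\prod_{k=1}^KF_v(a_kt),
$$

where

$$
F_v(t)=\exp\Big(\sum_{j\ge1}\frac{(-1)^{j-1}C_j(q)}{j\,C_j(v)}\,t^j\Big)=1+t+\frac{v-q}{2(v-1)}\,t^2+\cdots .
$$

For $L<K$, the coefficient of $a_1\cdots a_{L+1}$ in $G_{L+1}(v;a)$ is one. The coefficient of $a_1^2a_2\cdots a_K$ in $G_{K+1}(v;a)$ is $(v-q)/(2(v-1))$. Two conclusions follow.

- For $L\le K$ and $v>1$, the polynomial $G_{L+1}(v;\cdot)$ is nonzero unless $(L,v)=(K,q)$.
- The polynomial $\partial_vG_{K+1}(q;\cdot)$ is nonzero.

Also, $G_{L+1}(q;a)>0$ for $L<K$. Thus, for almost every $a$, we have $\partial_vG_{K+1}(q;a)\neq0$, and each rational function $G_{L+1}(\cdot\,;a)$ with $L\le K$ has finitely many zeros. At each such zero $v>1$, except $(L,v)=(K,q)$, we have $G_{L+1}(v;a')\ne0$ for almost every $a'$. By Fubini's theorem, the conclusions of the lemma hold for almost every pair $(a,a')$ of gain vectors.

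It remains to pass from gains to configurations. The function $\ln a_{k1}$ has nonzero derivative in $w_k$. The function $\ln a_{k1}-\ln a_{k2}$ is a nonconstant analytic function of $p_k$ alone. Hence the map from configurations to $(a_{k1},a_{k2})_{k\le K}$ is a submersion outside a null set. Preimages of null sets under it are therefore null. ∎

### A.9 Proof of Lemma 3

By Lemma B3, the information matrix $I(x)$ of one measurement is continuous on $S$. Thus $M_n\to M^0=\int I\,d\mu$. This part uses only Assumptions 1 and 2.

Take a configuration that satisfies Lemmas 2 and 6, and suppose that $\dot\theta^TM^0\dot\theta=0$. A dot denotes differentiation in the direction $\dot\theta$. By continuity, $\dot\theta^TI(x)\dot\theta=0$ for every $x\in S$. The directional score at each anchor then vanishes almost surely. By Lemma B3, all moments and cumulants at the anchors have derivative zero.

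Differentiating the first identity in (7) gives $G_{K+1,1}'(q)\,\dot q=0$, so $\dot q=0$. Equation (5) now gives $\sum_ka_{kr}^{j-1}\dot a_{kr}=0$ for $j=1,\dots,K$. The gains at an anchor are distinct, so this Vandermonde system gives $\dot a_{kr}=0$.

For a constant selection $\pi$, differentiating $R_\pi(\alpha)=0$ gives $R_\pi'(\alpha)\,\dot\alpha=0$, so $\dot\alpha=0$. Finally, (2) gives $\dot w_k=0$ and $\dot p_k=0$. Hence $\dot\theta=0$. ∎

### A.10 Proof of Lemma 4

By Lemma B3, the derivatives of $\ln f$ up to order three are bounded near $\theta^0$ by a polynomial in $|y|$, uniformly in $x\in S$. The $y_i$ have uniformly bounded moments of every order. At $\theta^0$ we also have $\mathbb Es_i=0$ and $\mathbb E\nabla s_i=-\mathbb E[s_is_i^T]$.

Put $\Delta=\widetilde\theta_n-\theta^0$. Chebyshev's inequality and Taylor's theorem give $\bar s_n=O_p(n^{-1/2})$ and

$$
\frac1n\sum_is_i(\widetilde\theta_n)=\bar s_n-M_n\Delta+O_p(1)(\epsilon_n^2+\epsilon_nn^{-1/2}),
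$$

$$
\frac1n\sum_is_i(\widetilde\theta_n)s_i(\widetilde\theta_n)^T=M_n+O_p(1)(\epsilon_n+n^{-1/2}).
$$

These bounds are uniform near $\theta^0$, so $\widetilde\theta_n$ may depend on the same data. Substituting them into (4) cancels $\Delta$ and leaves $M_n^{-1}\bar s_n+O_p(1)(\epsilon_n+n^{-1/2})^2$. ∎

### A.11 Proof of Proposition 2

By Lemma B3, the average log-likelihood has a Lipschitz constant that is $O_p(1)$ on $\Theta$. By Chebyshev's inequality and Assumption 2, it therefore converges in probability, uniformly on $\Theta$, to

$$
\iint f(y;x,\theta^0)\ln f(y;x,\theta)\,dy\,d\mu(x).
$$

This limit is maximal exactly when the two densities agree for $\mu$-almost every $x$, and hence for every $x\in S$ by continuity. By Theorem 1, and by Proposition 1 for the variance, the maximizers are the relabelings of $\theta^0$. The ML estimator is thus consistent.

With probability tending to one it is an interior stationary point, and so a fixed point of $\mathcal T$. Lemma 4 gives $\epsilon_n\le O_p(n^{-1/2})+O_p(1)\epsilon_n^2$ for its error. Hence $\epsilon_n=O_p(n^{-1/2})$, and the stated expansion follows. Lyapunov's central limit theorem gives $\sqrt n\,\bar s_n\xrightarrow{d}\mathcal N(0,M^0)$. ∎

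### A.12 Proof of Lemma 7

The cubes that are not heavy hold at most $n/\ln n$ measurements in total. Every open ball around $z_r$ has positive $\mu$-measure, so it eventually holds at least a fixed positive fraction of the measurements. It therefore contains a sensor in a heavy cube. This proves $\widehat z_r\to z_r$.

Since $L_n=O(n^{m/(m+2)})$, a heavy cube holds at least a constant times $n^{2/(m+2)}/\ln n$ measurements. Each empirical moment thus has standard deviation $O(n^{-1/(m+2)}\sqrt{\ln n})$. Population moments are Lipschitz on $S$, so the bias relative to the moment at $\widehat z_r$ is $O(n^{-1/(m+2)})$.

If $S$ is finite, then for large $n$ we have $\widehat z_r=z_r$, and its cube contains no other site and holds order $n$ measurements. The bias is then zero and the standard deviation is $O(n^{-1/2})$. In both cases the claim follows because cumulants are polynomials in moments. ∎

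### A.13 Proof of Theorem 4

Take a configuration that satisfies Lemmas 2 and 6. Let $G_{jr}^{(n)}$ and $R_\pi^{(n)}$ be the population functions (6) and (3) with anchors $\widehat z_r$. Since $\widehat z_r\to z_r$, they converge to $G_{jr}$ and $R_\pi$ in $C^1(\mathcal V)$ and $C^1(\mathcal A)$, respectively.

Identities (2) and (7) hold at any anchors. Thus $G_{K+1,r}^{(n)}(q)=0$ exactly, and $R_\pi^{(n)}(\alpha)=0$ exactly for constant $\pi$. For this reason no rate for $\widehat z_r\to z_r$ is needed.

*Number of sources and variance.* Lemma 7 gives $\sup_{\mathcal V}|\widehat G_{jr}-G_{jr}^{(n)}|=O_p(\rho_n)$. Apply Lemmas 6 and B4. For $L<K$, the minimum of $D_L$ converges in probability to a positive number. For $L=K$, it is $O_p(\rho_n)=o_p(1/\ln n)$. Hence $\mathbb P(\widehat K=K)\to1$ and $\widehat q-q=O_p(\rho_n)$.

*Gains.* The coefficients of (9) are within $O_p(\rho_n)$ of those of $\prod_k(t-a_k(\widehat z_r))$. The limit of this polynomial has simple positive roots, and simple roots depend smoothly on the coefficients. After ordering the roots at each anchor, we get $\widehat a_{kr}=a_k(\widehat z_r)+O_p(\rho_n)$. The later steps run over all selections, so this ordering does not affect them.

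*Exponent.* It follows that $\sup_{\mathcal A}|\widehat R_\pi-R_\pi^{(n)}|=O_p(\rho_n)$. Apply Lemmas 2 and B4 to each disjoint pair in (10). If a selection in the pair is nonconstant, the minimum converges in probability to a positive number. If both are constant, the minimum is $O_p(\rho_n)$ and is attained within $O_p(\rho_n)$ of $\alpha$. Hence $\widehat\alpha-\alpha=O_p(\rho_n)$.

*Positions and powers.* By Lemma 2(ii), $|\widehat R_\pi(\widehat\alpha)|$ tends to zero in probability for the $K$ constant selections, and to a positive limit for all others. The correct selections are therefore kept with probability tending to one. Formula (11) is exact at the population values for the anchors $\widehat z_r$, and it is smooth near the limiting values. Its error is thus $O_p(\rho_n)$. ∎

### A.14 Proof of Theorem 5

Work on the event $\widehat K=K$. By Theorem 4 and Lemmas 3 and 4, the first update has error $O_p(\rho_n^2+n^{-1/2})$. A second application of Lemma 4 gives

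$$
\widehat\theta_n-\theta^0=M_n^{-1}\bar s_n+O_p(\rho_n^4+n^{-1}).
$$

Since $m\le3$, we have $\rho_n^4=O(n^{-4/5}\ln^2n)=o(n^{-1/2})$. Comparison with Proposition 2 proves the claims. If $S$ is finite, the remainder after the first update is already $O_p(n^{-1})$. ∎

## Appendix B: Auxiliary lemmas

**Lemma B1** (standard).

*(i) The zero set of a nonzero real-analytic function on a connected open subset of Euclidean space has Lebesgue measure zero.*

*(ii) A nontrivial real linear combination of $d$ exponentials $e^{\lambda_lt}$ with distinct real rates has at most $d-1$ real zeros.*

**Lemma B2.** *A nonnegative, nonconstant random variable with all moments finite has infinitely many nonzero cumulants.*

*Proof.* Otherwise its moment series is the Taylor series of the exponential of a polynomial. That series converges everywhere, so the characteristic function is the exponential of a polynomial. Marcinkiewicz's theorem [18] states that such a characteristic function belongs to a Gaussian distribution or a point mass. Both are excluded. ∎

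**Lemma B3.** *Let $V\sim\mathcal N(g,\sigma^2I_K)$, and let $f$ be the density of $y=\ln\sum_ke^{V_k}$. Then $f$ is positive and smooth in $(g,\sigma)$. On compact parameter sets with $\sigma>0$, for each parameter derivative $\partial^\iota$, there are $c,C>0$ such that*

$$
ce^{-Cy^2}\le f(y)\le Ce^{-cy^2},\qquad |\partial^\iota f(y)|\le C(1+|y|)^{2|\iota|}f(y).
$$

*Consequently, $\ln f$ and its parameter derivatives are polynomially bounded in $y$. For every $j\ge0$, the integral $\int e^{jy}f(y)\,dy$ may be differentiated under the integral sign.*

*Proof.* Put $\zeta_k=V_k-V_K$ for $k<K$, so that $y=V_K+\ln(1+\sum_ke^{\zeta_k})$. The map $V\mapsto(y,\zeta)$ is a bijection whose Jacobian has absolute value one. Also, $1+\|V\|$ is comparable to $1+|y|+\|\zeta\|$. The joint density $\varphi$ of $(y,\zeta)$ therefore satisfies

$$
ce^{-C(y^2+\|\zeta\|^2)}\le\varphi\le Ce^{-c(y^2+\|\zeta\|^2)},\qquad
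|\partial^\iota\varphi|\le C(1+|y|+\|\zeta\|)^{2|\iota|}\varphi .
$$

Integration over $\zeta$ gives smoothness and the two-sided bound on $f$. For the derivative bound, split the integral at $\|\zeta\|=A(1+|y|)$. The inner part is at most a constant times $(1+|y|)^{2|\iota|}f(y)$. The outer part is at most a constant times $e^{-cA^2(1+|y|)^2/2}$, which is $O(f(y))$ when $A$ is large. The last statements follow from the chain rule and dominated convergence. ∎

In model (1), $g_k=\ln a_k(x)-\sigma^2/2$ is smooth in $(x,\theta)$ as long as $x$ is not at a source. The bounds thus hold for $f(y;x,\theta)$, uniformly over $x\in S$ and compact parameter sets.

**Lemma B4.** *Let $J$ be a compact interval and let $H_n\to H$ in $C^1(J;\mathbb R^2)$. Let the random functions $\widehat H_n$ satisfy $\sup_J\|\widehat H_n-H_n\|=O_p(\rho_n)$, where $n^{-1/2}\le\rho_n\to0$. Let $\widehat t$ minimize $\|\widehat H_n\|$ on a uniform grid of $\lceil\sqrt n\rceil$ points spanning $J$.*

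*(i) If $H$ has no zero, then $\|\widehat H_n(\widehat t)\|$ converges in probability to a positive number.*

*(ii) Suppose that $t_0$ is the only zero of $H$, that $H'(t_0)\ne0$, and that $H_n(t_0)=0$ for all large $n$. Then $\|\widehat H_n(\widehat t)\|=O_p(\rho_n)$ and $\widehat t-t_0=O_p(\rho_n)$.*

*Proof.* Part (i) follows from uniform convergence. For (ii), the functions

$$
\frac{H_n(t)}{t-t_0}=\int_0^1H_n'\big(t_0+u(t-t_0)\big)\,du
$$

converge uniformly to a continuous function with no zero on $J$. Hence there are $c,C>0$ with $c|t-t_0|\le\|H_n(t)\|\le C|t-t_0|$ for large $n$. Comparison with the grid point nearest to $t_0$ gives $\|\widehat H_n(\widehat t)\|=O_p(\rho_n)$. The lower bound then gives $|\widehat t-t_0|=O_p(\rho_n)$. ∎

## References

[1] S. Hu, G. Zeng, W. Xue, H. Fang, J. Wu, and B. Mu, "RSS-based localization: Ensuring consistency and asymptotic efficiency," arXiv:2505.13070, 2025.

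[2] X. Sheng and Y.-H. Hu, "Maximum likelihood multiple-source localization using acoustic energy measurements with wireless sensor networks," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[3] I. W.-H. Ho, B. J. Ko, and M. Zafer, "Blind estimation of transmit-power for multiple wireless sources," in *Proc. IEEE MILCOM*, 2008.

[4] K. Bryan and D. Walter, "Geolocation of multiple noncooperative emitters using received signal strength: Sparsity, resolution, and detectability," arXiv:1907.01592, 2019.

[5] E. Zandi and R. Mathar, "Localizing an unknown number of mmW transmitters under path loss model uncertainties," arXiv:1903.03517, 2019.

[6] Y. Chu, W. Guo, K. You, L. Zhao, T. Peng, and W. Wang, "RSS-based multiple sources localization with unknown log-normal shadow fading," arXiv:2110.10435, 2021.

[7] R. Couillet and M. Debbah, "Cognitive OFDM network sensing: A free probability approach," arXiv:0811.0731, 2008.

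[8] B. G. Lindsay, "Moment matrices: Applications in mixtures," *Ann. Statist.*, vol. 17, 1989.

[9] I. Dokmanić, R. Parhizkar, A. Walther, Y. M. Lu, and M. Vetterli, "Acoustic echoes reveal room shape," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

[10] M. Boutin and G. Kemper, "A drone can hear the shape of a room," *SIAM J. Appl. Algebra Geom.*, vol. 4, 2020.

[11] E. L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd ed. Springer, 1998.

[12] S. Asmussen and L. Rojas-Nandayapa, "Asymptotics of sums of lognormal random variables with Gaussian copula," *Statist. Probab. Lett.*, vol. 78, 2008.

[13] A. Rényi, "On projections of probability distributions," *Acta Math. Acad. Sci. Hungar.*, vol. 3, 1952.

[14] M. L. Agranovsky and E. T. Quinto, "Injectivity sets for the Radon transform over circles and complete systems of radial functions," *J. Funct. Anal.*, vol. 139, 1996.

[15] E. R. Berndt, B. H. Hall, R. E. Hall, and J. A. Hausman, "Estimation and inference in nonlinear structural models," *Ann. Econ. Soc. Meas.*, vol. 3, 1974.

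[16] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[17] C. L. Mallows and J. Riordan, "The inversion enumerator for labeled trees," *Bull. Amer. Math. Soc.*, vol. 74, 1968.

[18] J. Marcinkiewicz, "Sur une propriété de la loi de Gauß," *Math. Z.*, vol. 44, 1939.
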